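# A SHORT PROOF OF LOCAL OPTIMALITY FOR CONTROLS APPEARING NONLINEARLY IN AN ELLIPTIC STATE EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A box-constrained control problem for a monotone semilinear Neumann equation in two or three dimensions is studied. The scalar control enters the equation nonlinearly and is absent from the cost. Casas and Tröltzsch proved that a stationary control is a strict $L^2$-local minimizer if a uniform Legendre–Clebsch condition holds on the whole control interval and one of two further hypotheses is met: a structural condition on the switching function, or positivity of the second derivative of the cost on the critical cone. Both parts of their theorem are derived here from one first-order estimate, without compactness arguments and without differentiating the control-to-state map. The proof also shows that quadratic growth requires neither of the further hypotheses.

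**Key words.** optimal control, semilinear elliptic equation, sufficient optimality conditions, Legendre–Clebsch condition, quadratic growth

**AMS subject classifications.** 35J61, 49K20

## 1. Introduction

This note is about the control problem

$$\mathrm{(P)}\qquad \min_{u\in\mathcal U_{ad}} J(u)=\int_\Omega L(x,y_u(x))\,dx,$$

where $\mathcal U_{ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\text{ a.e.}\}$, the bounds $\alpha<\beta$ are real numbers, and the state $y_u$ solves

$$Ay=f(x,y,u)\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma. \tag{1.1}$$

The operator $A$ is uniformly elliptic and $f$ is nonincreasing in $y$. The hypotheses are listed in section 2.

Our aim is a simple proof of the main sufficiency theorem of Casas and Tröltzsch [4, Theorem 6.1]. Their results on existence and discretization are independent of it and are not treated here. The theorem concerns a stationary control $\bar u$ along which the Hamiltonian $H=L+\varphi f$ satisfies $H_{uu}\ge\nu>0$ on $[\alpha,\beta]$. It gives growth of $J$ in an $L^2(\Omega)$-neighborhood of $\bar u$ in two cases: under a structural assumption with exponent $\gamma>1$ on the switching function, and under positivity of $J''(\bar u)$ on the critical cone.

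In [4] the two cases have separate proofs. Both use the second derivative of the control-to-state map and stability estimates for the adjoint state. The second is an argument by contradiction, based on weak limits of normalized directions and a lower semicontinuity lemma from [3]. Second-order conditions for a fractional version of the problem are given in [7]. Earlier, Bayen, Bonnans, and Silva [1] characterized quadratic growth for strong minima of semilinear elliptic problems. They combine Pontryagin's principle with second-order conditions through a decomposition of the variation of the cost.

For (P), no second-order analysis of $J$ is needed. Let $\bar y$ and $\bar\varphi$ be the state and the adjoint state of $\bar u$. We measure a perturbation $u$ by the change it causes in the source term,

$$d_u=f(\cdot,\bar y,u)-f(\cdot,\bar y,\bar u).$$

The proof consists of two observations.

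- The increment $J(u)-J(\bar u)$ equals $\int_\Omega\bar\varphi d_u\,dx$, up to an error of order $\|u-\bar u\|_{L^2(\Omega)}\|d_u\|_{L^1(\Omega)}$.
- Since $L$ does not contain the control, $H_{uu}=\bar\varphi f_{uu}$. The condition $H_{uu}\ge\nu$ therefore keeps $|\bar\varphi|$ away from zero. Together with stationarity, it also gives $\bar\varphi d_u\ge0$. Hence $\int_\Omega\bar\varphi d_u\,dx$ dominates a multiple of $\|d_u\|_{L^1(\Omega)}$ and absorbs the error.

The tools are classical. Writing the increment of the cost through the Hamiltonian goes back to Rozonoer [8] for ordinary differential equations, and expansions of this kind are used for elliptic problems in [1]. The linear estimates are due to Stampacchia [9]. The treatment of the structural assumption is taken from [5, Proposition 2.7] and [4, Theorem 5.2]. What appears to be new is the second observation, together with keeping $d_u$, rather than $u-\bar u$, in the $L^1$-factor of the error.

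In summary, one direct estimate gives both parts of [4, Theorem 6.1]. The first part extends from $\gamma>1$ to all $\gamma>0$, and the second holds without its hypothesis on $J''(\bar u)$. The proof is complete in sections 2 and 3. Section 4 adds a converse.

## 2. Assumptions and preliminary results

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Subscripts $y$ and $u$ on $f$, $L$, and $H$ denote partial derivatives.

*Assumption 1.* The set $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$. The operator $A$ and its conormal derivative $\partial_{n_A}$ are those of the bilinear form

$$a(y,z)=\int_\Omega\Big(\sum_{i,j=1}^n a_{ij}\,\partial_{x_i}y\,\partial_{x_j}z+a_0yz\Big)dx .$$

Here $a_{ij},a_0\in L^\infty(\Omega)$, the matrix $(a_{ij})$ is uniformly positive definite, $a_0\ge0$, and $a_0\not\equiv0$. Symmetry is not required.

*Assumption 2.* The function $f:\Omega\times\mathbb R^2\to\mathbb R$ is measurable in $x$ and of class $C^2$ in $(y,u)$. It satisfies $f_y\le0$ and $f(\cdot,0,\alpha)\in L^{\bar p}(\Omega)$ for some $\bar p>n/2$. For each $M>0$, its first and second derivatives in $(y,u)$ are bounded on $\Omega\times[-M,M]\times[\alpha,\beta]$.

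*Assumption 3.* The function $L:\Omega\times\mathbb R\to\mathbb R$ is measurable in $x$ and of class $C^2$ in $y$. It satisfies $L(\cdot,0)\in L^1(\Omega)$ and $L_y(\cdot,0)\in L^{\bar p}(\Omega)$. For each $M>0$, $L_{yy}$ is bounded on $\Omega\times[-M,M]$.

Pointwise conditions are meant for almost all $x$. This is the setting of [4] without the uniform continuity conditions [4, (2.3), (2.6)] on the second derivatives. The integrability of $f$, which serves only to make (1.1) solvable, is written in [4] at $u=0$. We write it at an admissible value.

By the Poincaré and Sobolev inequalities, $a$ is coercive on $H^1(\Omega)$, and there is $\lambda>0$ with

$$a(z,z)\ge\lambda\|z\|_6^2\qquad\forall z\in H^1(\Omega). \tag{2.1}$$

We take for granted the classical solvability results that give (P) and its adjoint equation a meaning; see [2], [9], and [10, Chapter 4]. For each $u\in\mathcal U_{ad}$ there is a unique $y_u\in H^1(\Omega)\cap L^\infty(\Omega)$ with

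$$a(y_u,z)=\int_\Omega f(x,y_u,u)z\,dx\qquad\forall z\in H^1(\Omega). \tag{2.2}$$

For $\bar u\in\mathcal U_{ad}$ and $\bar y=y_{\bar u}$ there is a unique adjoint state $\bar\varphi\in H^1(\Omega)\cap L^\infty(\Omega)$ with

$$a(z,\bar\varphi)=\int_\Omega H_y(x,\bar y,\bar\varphi,\bar u)z\,dx\qquad\forall z\in H^1(\Omega), \tag{2.3}$$

where $H(x,y,\varphi,u)=L(x,y)+\varphi f(x,y,u)$.

The only elliptic estimate we need is the following standard one; cf. [9] and [6, Lemma 3.4]. We include Stampacchia's proof to show that the constant does not depend on $b$.

**Lemma 2.1.** *Under Assumption 1 there is a constant $C_0$, depending only on $\Omega$ and $A$, with the following property. If $0\le b\in L^\infty(\Omega)$, $g\in L^2(\Omega)$, and $w\in H^1(\Omega)$ satisfy*

$$a(w,z)+\int_\Omega bwz\,dx=\int_\Omega gz\,dx\qquad\forall z\in H^1(\Omega), \tag{2.4}$$

*then $\|w\|_\infty\le C_0\|g\|_2$ and $\|w\|_2\le C_0\|g\|_1$.*

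*Proof.* We may assume $g\ne0$. For $k\ge0$ put $w_k=(w-k)^+$ and $m(k)=|\{w>k\}|^{1/6}$. Testing with $w_k$ and using (2.1), $a_0,b\ge0$, and Hölder's inequality, we get

$$\lambda\|w_k\|_6^2\le\int_\Omega gw_k\,dx\le\|g\|_2\|w_k\|_6\,m(k)^2 .$$

Hence $(h-k)m(h)\le\|w_k\|_6\le\lambda^{-1}\|g\|_2\,m(k)^2$ for $h>k$. Set $C_0=4|\Omega|^{1/6}/\lambda$ and $k_j=(1-2^{-j})C_0\|g\|_2$. Induction gives $m(k_j)\le2^{-j}|\Omega|^{1/6}$ for all $j\ge0$, so $w\le C_0\|g\|_2$. The same bound holds for $-w$.

This argument also applies to the transposed form. Let $\psi$ be the Lax–Milgram solution of the transposed equation with right-hand side $w$. Then $\|w\|_2^2=\int_\Omega g\psi\,dx\le C_0\|g\|_1\|w\|_2$. $\square$

## 3. Sufficient optimality conditions for $L^2(\Omega)$-local solutions

From now on, $\bar u\in\mathcal U_{ad}$ is fixed, with state $\bar y$, adjoint state $\bar\varphi$, and switching function

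$$\sigma=H_u(\cdot,\bar y,\bar\varphi,\bar u)=\bar\varphi f_u(\cdot,\bar y,\bar u).$$

The closed $L^2(\Omega)$-ball of radius $\varepsilon$ around $\bar u$ is denoted by $\bar B_\varepsilon(\bar u)$.

As in [4], the *structural assumption with exponent* $\gamma\in(0,\infty)$ requires constants $K,t_0>0$ such that

$$|\{x\in\Omega:|\sigma(x)|<t\}|\le Kt^\gamma\qquad\forall t\in(0,t_0]. \tag{3.1}$$

In this case we put $\kappa=\frac12[2(\beta-\alpha)K]^{-1/\gamma}$, which is the constant of [4]. For $\gamma=\infty$ the assumption means that $|\sigma|$ is bounded away from zero, and we put $\kappa=\operatorname{ess\,inf}|\sigma|$ and $1/\gamma=0$. This is the largest $\kappa$ for which the first-order inequality [4, (5.2)] holds; see also Example 3.4.

**Theorem 3.1.** *Let Assumptions 1–3 hold. Suppose that*

$$\int_\Omega\sigma\,(u-\bar u)\,dx\ge0\qquad\forall u\in\mathcal U_{ad} \tag{3.2}$$

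*and that, for some $\nu>0$,*

$$H_{uu}(x,\bar y(x),\bar\varphi(x),s)\ge\nu\qquad\text{for a.a. }x\in\Omega\text{ and all }s\in[\alpha,\beta]. \tag{3.3}$$

*Then there is $C>0$ such that every $u\in\mathcal U_{ad}\cap\bar B_{1/C}(\bar u)$ satisfies*

$$J(u)-J(\bar u)\ge\big(1-C\|u-\bar u\|_2\big)\int_\Omega\Big(|\sigma|\,|u-\bar u|+\frac\nu2|u-\bar u|^2\Big)dx. \tag{3.4}$$

*In particular, the following statements hold.*

1. *If the structural assumption holds with some $\gamma\in(0,\infty]$, then there is $\varepsilon>0$ such that*

$$J(\bar u)+\frac\kappa2\|u-\bar u\|_1^{1+\frac1\gamma}+\frac\nu4\|u-\bar u\|_2^2\le J(u)\qquad\forall u\in\mathcal U_{ad}\cap\bar B_\varepsilon(\bar u). \tag{3.5}$$

2. *With no further hypothesis, for every $\delta\in(0,\nu)$ there is $\varepsilon>0$ such that*

$$J(\bar u)+\frac\delta2\|u-\bar u\|_2^2\le J(u)\qquad\forall u\in\mathcal U_{ad}\cap\bar B_\varepsilon(\bar u). \tag{3.6}$$

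This contains [4, Theorem 6.1]. There, (3.5) is stated for $\gamma>1$ with $\nu/8$ in place of $\nu/4$, and (3.6) is stated for some $\delta>0$ under the additional hypothesis that $J''(\bar u)$ is positive on the nonzero critical directions.

To shorten the formulas, we write $\bar H(y,s)=H(x,y,\bar\varphi(x),s)$ and suppress $x$. Let $C_f>0$ bound $|f_u(x,\bar y(x),s)|$ and $|f_{uu}(x,\bar y(x),s)|$ for $s\in[\alpha,\beta]$. For $u\in\mathcal U_{ad}$, the function $d_u=f(\cdot,\bar y,u)-f(\cdot,\bar y,\bar u)$ satisfies

$$|d_u|\le C_f|u-\bar u|,\qquad \bar\varphi d_u=\bar H(\bar y,u)-\bar H(\bar y,\bar u). \tag{3.7}$$

The proof rests on one lemma, in which (3.2) and (3.3) play no role.

**Lemma 3.2.** *Under Assumptions 1–3 there is $C_1>0$ such that*

$$\Big|J(u)-J(\bar u)-\int_\Omega\bar\varphi d_u\,dx\Big|\le C_1\|u-\bar u\|_2\,\|d_u\|_1\qquad\forall u\in\mathcal U_{ad}. \tag{3.8}$$

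*Proof.* Put $v=u-\bar u$ and $w=y_u-\bar y$. By (2.2),

$$a(w,z)=\int_\Omega[f(x,y_u,u)-f(x,\bar y,\bar u)]z\,dx\qquad\forall z\in H^1(\Omega). \tag{3.9}$$

The bracket equals $d_u-bw$, where $b=-\int_0^1f_y(\cdot,\bar y+tw,u)\,dt$ is bounded and nonnegative. Lemma 2.1 and (3.7) give

$$\|w\|_\infty\le C_0C_f\|v\|_2,\qquad\|w\|_2\le C_0\|d_u\|_1 . \tag{3.10}$$

In particular, all admissible states take values in one interval $[-M,M]$. On $[-M,M]\times[\alpha,\beta]$ the derivatives $\bar H_{yy}=L_{yy}+\bar\varphi f_{yy}$ and $\bar H_{yu}=\bar\varphi f_{yu}$ are bounded in absolute value by a constant $\ell>0$ independent of $x$.

Take $z=\bar\varphi$ in (3.9) and $z=w$ in (2.3). The left-hand sides coincide, so

$$\int_\Omega\Big(\bar\varphi\,[f(x,y_u,u)-f(x,\bar y,\bar u)]-\bar H_y(\bar y,\bar u)w\Big)dx=0 .$$

Adding this to $J(u)-J(\bar u)$ and using (3.7), we obtain

$$\begin{aligned}J(u)-J(\bar u)-\int_\Omega\bar\varphi d_u\,dx&=\int_\Omega\big[\bar H(y_u,u)-\bar H(\bar y,u)-\bar H_y(\bar y,\bar u)w\big]dx\\&=\int_\Omega\int_0^1\big[\bar H_y(\bar y+tw,u)-\bar H_y(\bar y,\bar u)\big]w\,dt\,dx .\end{aligned}$$

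The last expression is at most $\ell(\|w\|_2+\|v\|_2)\|w\|_2$ in absolute value. Apply the first estimate of (3.10) inside the parentheses and the second to the last factor. This gives (3.8) with $C_1=\ell C_0(1+|\Omega|^{1/2}C_0C_f)$. $\square$

*Proof of Theorem 3.1.* Let $u\in\mathcal U_{ad}$ and $v=u-\bar u$. Inserting in (3.2) the control that equals $u$ on $\{\sigma v<0\}$ and $\bar u$ elsewhere, we see that $\sigma v\ge0$ a.e. Taylor's formula for the scalar function $s\mapsto\bar H(\bar y,s)$, together with (3.3) and (3.7), then gives

$$\bar\varphi d_u\ge|\sigma||v|+\frac\nu2v^2\ge0\qquad\text{a.e. in }\Omega. \tag{3.11}$$

Condition (3.3) also implies $\nu\le\bar\varphi f_{uu}(\cdot,\bar y,\bar u)\le C_f|\bar\varphi|$. Consequently,

$$\|d_u\|_1\le\frac{C_f}\nu\int_\Omega|\bar\varphi d_u|\,dx=\frac{C_f}\nu\int_\Omega\bar\varphi d_u\,dx. \tag{3.12}$$

With $C=C_1C_f/\nu$, Lemma 3.2 and (3.12) yield

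$$J(u)-J(\bar u)\ge(1-C\|v\|_2)\int_\Omega\bar\varphi d_u\,dx .$$

By (3.11), this proves (3.4). Statement 2 follows with $\varepsilon=(1-\delta/\nu)/C$.

For statement 1, take $\varepsilon\le1/(2C)$. In view of (3.4), it suffices to show that $\int_\Omega|\sigma||v|\,dx\ge\kappa\|v\|_1^{1+1/\gamma}$. This is clear if $\gamma=\infty$ or $v=0$. Otherwise, define $t>0$ by $2(\beta-\alpha)Kt^\gamma=\|v\|_1$. Since $\|v\|_1\le|\Omega|^{1/2}\varepsilon$, we have $t\le t_0$ if $\varepsilon$ is small enough. Then (3.1) gives

$$\int_\Omega|\sigma||v|\,dx\ge t\int_{\{|\sigma|\ge t\}}|v|\,dx\ge t\big(\|v\|_1-(\beta-\alpha)Kt^\gamma\big)=\kappa\|v\|_1^{1+\frac1\gamma}.\qquad\square$$

*Remark 3.3.* The bound $|\bar\varphi|\ge\nu/C_f$ also explains why the hypothesis on $J''(\bar u)$ in [4] can be dropped: it follows from (3.2) and (3.3). A critical direction is a function $v\in L^2(\Omega)$ with $v\ge0$ on $\{\bar u=\alpha\}$, $v\le0$ on $\{\bar u=\beta\}$, and $\int_\Omega\sigma v\,dx=0$. By (3.2), such a function satisfies $\sigma v\ge0$, hence $\sigma v=0$, a.e. Dividing by $\bar\varphi$ gives $f_u(\cdot,\bar y,\bar u)v=0$, so the linearized state in the direction $v$ vanishes. The formula [4, (2.15)] for the second derivative reduces to

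$$J''(\bar u)v^2=\int_\Omega\bar H_{uu}(\bar y,\bar u)v^2\,dx\ge\nu\|v\|_2^2 .$$

Both this remark and the proof above rely on the absence of the control from $L$. If $L$ contains a Tikhonov term, for instance, (3.3) no longer bounds $|\bar\varphi|$ from below.

The following example shows that the constants in (3.4) are sharp.

*Example 3.4.* Let $Ay=-\Delta y+y$, $f=u^2$, and $L=\tau y$ with $\tau>0$. Testing the state equation with $1$ gives $J(u)=\tau\|u\|_2^2$. The adjoint state is $\bar\varphi\equiv\tau$, and (3.3) holds with $\nu=2\tau$.

For $[\alpha,\beta]=[-1,1]$ and $\bar u\equiv0$ we have $J(u)-J(\bar u)=\frac\nu2\|u-\bar u\|_2^2$. Thus (3.6) fails for every $\delta>\nu$.

For $[\alpha,\beta]=[1,2]$ and $\bar u\equiv1$ we have $\sigma\equiv2\tau$ and

$$J(u)-J(\bar u)=2\tau\|u-\bar u\|_1+\tau\|u-\bar u\|_2^2,$$

which is exactly the integral in (3.4). Here $\gamma=\infty$, and we see that $\kappa$ must depend on $\sigma$ in this case. Formally setting $1/\gamma=0$ in the formula for finite $\gamma$ would give $\kappa=1/2$, for which (3.5) is false when $\tau<1/8$.

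## 4. A characterization of quadratic growth

Lemma 3.2 also determines exactly when (3.6) holds, without assuming (3.2) or (3.3). For $\mu\ge0$, consider the pointwise condition

$$\bar H(\bar y(x),s)\ge\bar H(\bar y(x),\bar u(x))+\frac\mu2(s-\bar u(x))^2\quad\text{for a.a. }x\in\Omega\text{ and all }s\in[\alpha,\beta]. \tag{4.1}$$

For $\mu=0$ this is Pontryagin's principle. In [1], growth of the Hamiltonian is paired with a second-order condition. For (P) it suffices by itself.

**Theorem 4.1.** *Let Assumptions 1–3 hold and let $\bar u\in\mathcal U_{ad}$.*

1. *If (3.6) holds for some $\varepsilon>0$ and $\delta\ge0$, then (4.1) holds with $\mu=\delta$.*
2. *If (4.1) holds with $\mu>0$, then for every $\delta\in(0,\mu)$ there is $\varepsilon>0$ such that (3.6) holds.*

*Proof.* For statement 1, fix $s\in[\alpha,\beta]$ and put

$$e=\bar H(\bar y,s)-\bar H(\bar y,\bar u)-\frac\delta2(s-\bar u)^2 .$$

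Let $E\subset\Omega$ be measurable with $(\beta-\alpha)|E|^{1/2}\le\varepsilon$. Applying (3.6)–(3.8) to the control that equals $s$ on $E$ and $\bar u$ elsewhere, we get

$$\int_Ee\,dx\ge-C_1C_f(\beta-\alpha)^2|E|^{3/2}.$$

If $e\le-\eta<0$ on a set of positive measure, its subsets of small positive measure would violate this inequality. Hence $e\ge0$ a.e. Taking all rational $s\in[\alpha,\beta]$ and using continuity in $s$ gives (4.1).

For statement 2, insert in (4.1) an endpoint $s$ of $[\alpha,\beta]$ with $|s-\bar u(x)|\ge(\beta-\alpha)/2$. The increment of $\bar H$ is at most $C_f|\bar\varphi(x)||s-\bar u(x)|$, so

$$|\bar\varphi|\ge c:=\frac{\mu(\beta-\alpha)}{4C_f}\qquad\text{a.e. in }\Omega.$$

Moreover, (4.1) gives $\bar\varphi d_u\ge\frac\mu2(u-\bar u)^2$ for every $u\in\mathcal U_{ad}$. As in (3.12), it follows that $c\|d_u\|_1\le\int_\Omega\bar\varphi d_u\,dx$. Lemma 3.2 now yields (3.6) with $\varepsilon=(1-\delta/\mu)c/C_1$. $\square$

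## References

[1] T. Bayen, J. F. Bonnans, and F. J. Silva, *Characterization of local quadratic growth for strong minima in the optimal control of semi-linear elliptic equations*, Trans. Amer. Math. Soc., 366 (2014), pp. 2063–2087.

[2] E. Casas, *Boundary control of semilinear elliptic equations with pointwise state constraints*, SIAM J. Control Optim., 31 (1993), pp. 993–1006.

[3] E. Casas and F. Tröltzsch, *Second order analysis for optimal control problems: Improving results expected from abstract theory*, SIAM J. Optim., 22 (2012), pp. 261–279.

[4] E. Casas and F. Tröltzsch, *On optimal control problems with controls appearing nonlinearly in an elliptic state equation*, SIAM J. Control Optim., 58 (2020), doi:10.1137/19M1293442.

[5] E. Casas, D. Wachsmuth, and G. Wachsmuth, *Sufficient second-order conditions for bang-bang control problems*, SIAM J. Control Optim., 55 (2017), pp. 3066–3090.

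[6] E. Casas, D. Wachsmuth, and G. Wachsmuth, *Second-order analysis and numerical approximation for bang-bang bilinear control problems*, SIAM J. Control Optim., 56 (2018), pp. 4203–4227; arXiv:1707.06880.

[7] C. Kenne, G. Mophou, and M. Warma, *Optimal control of a class of semilinear fractional elliptic equations*, preprint, arXiv:2304.13853, 2023.

[8] L. I. Rozonoer, *L. S. Pontryagin's maximum principle in the theory of optimum systems I*, Automat. Remote Control, 20 (1959), pp. 1288–1302.

[9] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier (Grenoble), 15 (1965), pp. 189–258.

[10] F. Tröltzsch, *Optimal Control of Partial Differential Equations: Theory, Methods and Applications*, Grad. Stud. Math. 112, AMS, Providence, RI, 2010.
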